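# THE EXACT SCOPE OF THE JOURANI–THIBAULT CONDITIONS FOR REGULARITY OF MULTIVALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Jourani and Thibault proved that a partially compactly epi-Lipschitz mapping with closed graph is metrically regular if its approximate coderivative has trivial kernel. We prove a converse for closed-graph mappings from a weakly compactly generated space into any Banach space. For a pseudo-Lipschitz mapping, their two hypotheses hold if and only if regularity survives every Lipschitz perturbation with zero strict Hadamard derivative. For general mappings the same is true after a slight, unavoidable weakening of the compactness hypothesis. We also find the least size of a perturbation that destroys regularity, and prove a converse of their multiplier rule for closed convex sets in weakly compactly generated spaces.

## 1. INTRODUCTION

The Lyusternik–Graves theorem decides the metric regularity of a smooth mapping from its derivative at one point. Mordukhovich's coderivative criterion (see [17]) does the same for multivalued mappings between finite-dimensional spaces. Jourani and Thibault [15, Theorem 4.3] carried the sufficient part over to arbitrary Banach spaces. They showed that $F:X\rightrightarrows Y$ with closed graph is metrically regular at $(x_0,y_0)$ if it is *partially compactly epi-Lipschitz* (PCEL) there and

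$$\operatorname{Ker}D^*F(x_0,y_0)=\{0\}.\tag{RC}$$

Weaker compactness hypotheses were later found by Mordukhovich and Shao [18], Penot [20], Jourani and Thibault [16], and Ioffe [13]. In Asplund spaces they lead to a characterization of regularity [17, Theorem 4.18]. The PCEL property may therefore look provisional. Even the identity of an infinite-dimensional space lacks it.

We show that it is nevertheless forced by a natural requirement. Call a Lipschitz mapping $g$ *flat* at $x_0$ if $g(x_0)=0$ and its strict derivative at $x_0$, in the Hadamard sense used by Clarke [5], is zero. Adding such a mapping to $F$ leaves $D^*F(x_0,y_0)$ unchanged. Let $X$ be weakly compactly generated (WCG), for instance separable or reflexive, and let $Y$ be arbitrary. Our main result, Theorem 4.3, says that for a pseudo-Lipschitz $F$ with closed graph,

$$F+g\ \text{ is metrically regular for every flat } g\quad\Longleftrightarrow\quad F\text{ is PCEL and satisfies (RC)}.$$

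Both sides also mean that $F$ is open at a linear rate along one finite-dimensional subspace of $X$. Without the pseudo-Lipschitz assumption, the displayed equivalence holds with "almost PCEL" (Definition 3.1) in place of PCEL. When the right side fails, regularity is destroyed by a flat mapping that vanishes at $x_0$ as fast as one prescribes. Theorem 4.2 gives its least possible Lipschitz modulus. Examples show that neither the word "almost" nor the assumption on $X$ can be deleted.

Section 5 treats the Fritz John rule [15, Corollary 5.6] for a constraint $g(x)\in D$. If $D$ is a closed convex subset of a WCG space, the rule holds for all data exactly when $D$ is compactly epi-Lipschitz. Otherwise it fails even for a mapping $g$ with surjective strict derivative.

The closest earlier results are the radius theorems of Dontchev, Lewis and Rockafellar [8], Ioffe [14], and Gfrerer and Kruger [11]. The last authors destroy the regularity of a multivalued mapping between Asplund spaces by a Lipschitz perturbation of optimal size. We borrow from [11, 14] the device of placing rank-one bumps on disjoint balls. Their perturbations need not be flat and may change the coderivative. Here the bumps must combine to a flat mapping, and neither space need be Asplund. Dual characterizations of compactly epi-Lipschitz sets are given in [2, 13], and the role of WCG spaces in passing from nets to sequences is known from [1, 10].

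## 2. PRELIMINARIES

All spaces are real Banach spaces, products carry the sum norm, $B_X$ is the closed unit ball, and $\operatorname{aco}$ is the absolutely convex hull. Throughout, $F:X\rightrightarrows Y$ **has closed graph** and $z_0=(x_0,y_0)\in\operatorname{Gr}F$. Local properties of $F$ refer to $z_0$. We put
$$d_F=d(\cdot,\operatorname{Gr}F),\qquad G_\delta=\operatorname{Gr}F\cap(z_0+\delta B_{X\times Y}).$$

Let $\varphi$ be a Lipschitz function and $L$ a finite-dimensional subspace. Call $\ell\in L^*$ a *subgradient of $\varphi$ at $z$ along $L$* if
$$\varphi(z+l)\ge\varphi(z)+\langle\ell,l\rangle+o(\|l\|),\qquad l\in L.$$
The approximate subdifferential $\partial_A\varphi(z)$ consists of the $z^*$ such that, for every $L$, the restriction $z^*|_L$ is a limit of subgradients along $L$ at points tending to $z$. By the Hahn–Banach theorem this agrees with the definition in [12, 15].

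The graph of $\partial_A\varphi$ is norm$\times$weak-star closed, and $0\in\partial_A\varphi(z)$ at a local minimum. For Lipschitz functions, $\partial_A(\varphi_1+\varphi_2)\subset\partial_A\varphi_1+\partial_A\varphi_2$, and for convex ones $\partial_A$ is the usual subdifferential [12]. The coderivative is
$$D^*F(z_0)(y^*)=\{x^*:(x^*,-y^*)\in\mathbb R_+\partial_Ad_F(z_0)\}.$$
Thus (RC) says that $(0,y^*)\in\partial_Ad_F(z_0)$ only for $y^*=0$.

The mapping $F$ is *metrically regular* if, for some $a>0$,
$$d(x,F^{-1}(y))\le a\,d(y,F(x))$$
whenever $(x,y)$ is near $z_0$ and $d(y,F(x))$ is small. Let $p$ be an equivalent norm on $X$ with closed unit ball $B_p$. We call $F$ *$p$-open* if, for some $\delta>0$,
$$y+tB_Y\subset F(x+tB_p)\qquad\text{for all }(x,y)\in G_\delta,\ t\in\,]0,\delta[.$$
Metric regularity is equivalent to $p$-openness for some $p$ [19]. We use the following form of the Lyusternik–Graves–Milyutin theorem.

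**Theorem 2.1** (see [8]). *Suppose that $F$ is $p$-open, $g(x_0)=0$, and $\|g(x)-g(x')\|\le\kappa\,p(x-x')$ near $x_0$ with $\kappa<1$. Then $F+g$ is metrically regular.*

**Definition 2.2.** A Lipschitz mapping $g:X\to Y$ is *flat* at $x_0$ if $g(x_0)=0$ and
$$\lim_{x\to x_0,\ t\downarrow0}t^{-1}\|g(x+th)-g(x)\|=0\qquad\text{for every }h\in X.$$

Since $g$ is Lipschitz, the limit is uniform for $h$ in compact sets. We write $\operatorname{lip}g(x_0)$ for the infimum of the Lipschitz constants of $g$ on neighbourhoods of $x_0$. In infinite dimensions this number can be positive for flat $g$.

**Proposition 2.3.** *If $g$ is flat at $x_0$, then $D^*(F+g)(z_0)=D^*F(z_0)$.*

*Proof.* The bi-Lipschitz mapping $\Phi(x,y)=(x,y+g(x))$ carries $\operatorname{Gr}F$ onto $\operatorname{Gr}(F+g)$. Let $\lambda$ be a Lipschitz constant of $\Phi^{-1}$, and let $z^*\in\partial_Ad_F(z_0)$. Fix a finite-dimensional $L\subset X\times Y$, a Euclidean norm $|\cdot|\ge\|\cdot\|$ on $L$, and $\eta\in\,]0,1[$. By flatness there is $\alpha\in\,]0,\eta]$ such that
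$$\|\Phi^{-1}(\Phi(s)+l)-s-l\|\le\eta|l|\qquad\text{if }\|s-z_0\|\le3\alpha,\ l\in L,\ |l|\le\alpha.$$
There are $z$ with $\|z-z_0\|\le\alpha$ and $r\in\,]0,\alpha]$ such that
$$d_F(z+l)\ge d_F(z)+\langle z^*,l\rangle-2\eta|l|\qquad\text{for }l\in L,\ |l|\le r.$$
Choose $s\in\operatorname{Gr}F$ with $\|s-z\|\le d_F(z)+\eta r$. Then $\|s-z_0\|\le3\alpha$, and for $|l|\le r$,
$$\lambda d_{F+g}(\Phi(s)+l)\ge d_F(z+l)-\|s-z\|-\eta|l|\ge\langle z^*,l\rangle-4\eta r.$$
Hence the function
$$l\mapsto\lambda d_{F+g}(\Phi(s)+l)-\langle z^*,l\rangle+5\eta|l|^2/r$$
vanishes at $0$ and is positive for $|l|=r$. It therefore has a local minimum $l_0$ with $|l_0|<r$. At $\Phi(s)+l_0$, the function $\lambda d_{F+g}$ has a subgradient along $L$ within Euclidean distance $10\eta$ of $z^*|_L$. Letting $\eta\downarrow0$ gives $z^*\in\lambda\partial_Ad_{F+g}(z_0)$. The reverse inclusion of coderivatives follows by perturbing $F+g$ by $-g$. $\square$

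The next lemma is a standard use of Ekeland's principle; compare [15, Lemma 4.2].

**Lemma 2.4.** *If $F$ is not $p$-open, then for each $\eta\in\,]0,1[$ there are $(\bar x,\bar y)\in G_\eta$ and $w\in Y$ such that $0<\|\bar y-w\|\le\eta$ and*
$$\|y-w\|+\eta\|y-\bar y\|+p(x-\bar x)\ge\|\bar y-w\|\qquad\text{for all }(x,y)\in\operatorname{Gr}F.\tag{1}$$

*Proof.* For each $\delta>0$ there are $(x_1,y_1)\in G_\delta$, $t\in\,]0,\delta[$ and $w\in y_1+tB_Y$ with $w\notin F(x_1+tB_p)$. Apply Ekeland's principle [9] to $\|y-w\|$ on $\operatorname{Gr}F$, with the metric $p(x-x')+\eta\|y-y'\|$. It gives $(\bar x,\bar y)$ satisfying (1) and
$$\|\bar y-w\|+p(\bar x-x_1)+\eta\|\bar y-y_1\|\le t.$$
In particular $p(\bar x-x_1)\le t$, so $\bar y\ne w$. Now take $\delta$ small. $\square$

A space $X$ is WCG if and only if there are a reflexive space $E$ and a bounded linear $T:E\to X$ with dense range [6]. We say that a set $S\subset B_E$ *norms* $e_1^*,\dots,e_n^*$ if $\sup_S|e^*|\ge\|e^*\|/2$ for all $e^*$ in their linear span. A finite such set always exists. The following argument comes from the usual proof of the Eberlein–Šmulian theorem.

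**Lemma 2.5.** *Let $E$ be reflexive, let $(e_n^*)$ be bounded in $E^*$, and let $S_1\subset S_2\subset\cdots\subset B_E$. If $S_{n+1}$ norms $e_1^*,\dots,e_n^*$ for each $n$, and $\sup_{S_n}|e_n^*|\to0$, then $e_n^*\to0$ weakly.*

*Proof.* A weak cluster point vanishes on $\bigcup S_n$. It also lies in the closed span of the sequence, on which $\sup_{\bigcup S_n}|e^*|\ge\|e^*\|/2$. So it is zero. Weak compactness finishes the proof. $\square$

## 3. ALMOST PARTIALLY COMPACTLY EPI-LIPSCHITZ MAPPINGS: PROPERTIES AND AN EXAMPLE

In this section $X$ and $Y$ are arbitrary. Following Borwein and Strojwas [4], a set $D\subset Y$ is *compactly epi-Lipschitz* at $y_0\in D$ if, for some $\gamma>0$ and some compact $K$,
$$D\cap(y_0+\gamma B_Y)+t\gamma B_Y\subset D-tK\qquad\text{for all }t\in\,]0,\gamma[.$$
After rescaling, [15, Definition 3.2] says that $F$ is PCEL if
$$G_\delta+t(\{0\}\times B_Y)\subset\operatorname{Gr}F+tQ\qquad\text{for all }t\in\,]0,\delta[,$$
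for some $\delta>0$ and some compact $Q\subset X\times Y$. We allow an error, and let the neighbourhood depend on it.

**Definition 3.1.** The mapping $F$ is *almost PCEL* if for each $\varepsilon>0$ there are $\delta>0$ and a finite set $Q\subset X\times Y$ such that
$$G_\delta+t(\{0\}\times B_Y)\subset\operatorname{Gr}F+t(Q+\varepsilon B_{X\times Y})\qquad\text{for all }t\in\,]0,\delta[.\tag{2}$$

Taking finite $\varepsilon$-nets shows that PCEL mappings are almost PCEL.

**Definition 3.2.** For a finite set $H\subset X$ and $\varepsilon>0$, let $p_{H,\varepsilon}$ be the norm with unit ball $\operatorname{aco}H+\varepsilon B_X$. The *essential modulus of regularity* is
$$\operatorname{reg}_eF=\inf\{\varepsilon>0:\ F\text{ is }p_{H,\varepsilon}\text{-open for some finite }H\}.$$

This is the modulus of regularity when motion in finitely many directions is free of charge. It is finite exactly when $F$ is metrically regular. Note that $p_{H,\varepsilon}\le\|\cdot\|/\varepsilon$, and that $p_{H,\varepsilon}\le1$ on $H$.

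The next lemma adapts [15, Proposition 3.5].

**Lemma 3.3.** *If (2) holds and $\|z-z_0\|<\delta/2$, then every $z^*=(x^*,y^*)\in\partial_Ad_F(z)$ satisfies*
$$\|y^*\|\le\max_{q\in Q}\langle z^*,q\rangle+\varepsilon.$$

*Proof.* Fix $b\in B_Y$ and $z'$ with $\|z'-z_0\|<\delta/2$. For small $t>0$ there is $s\in G_\delta$ with $\|s-z'\|\le d_F(z')+t^2$. By (2), some $q\in Q$ satisfies
$$d_F\big(z'+t((0,b)-q)\big)\le d_F(z')+t^2+t\varepsilon.$$
One $q$ serves for a sequence $t\downarrow0$. So every subgradient $\ell$ of $d_F$ at $z'$ along the span of $Q\cup\{(0,b)\}$ satisfies
$$\langle\ell,(0,b)\rangle\le\max_{q\in Q}\langle\ell,q\rangle+\varepsilon.$$
Let $z'\to z$, and then take the supremum over $b$. $\square$

**Proposition 3.4.** *We have $\operatorname{reg}_eF=0$ if and only if $F$ is almost PCEL and satisfies (RC).*

*Proof.* Suppose $\operatorname{reg}_eF=0$. For each $\varepsilon>0$, the mapping $F$ is $p_{H,\varepsilon/2}$-open for some finite $H$. A finite $\varepsilon/2$-net of $\operatorname{aco}H$ then gives (2) with $Q\subset X\times\{0\}$. By Lemma 3.3, $\|y^*\|\le\varepsilon$ whenever $(0,y^*)\in\partial_Ad_F(z_0)$. This proves both properties.

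Conversely, assume both properties and suppose that $\operatorname{reg}_eF>\varepsilon$ for some $\varepsilon\in\,]0,1]$. Put $\Lambda=2/\varepsilon$. Direct the pairs $i=(H,\eta)$, with $H\subset X$ finite and $\eta\in\,]0,1[$, by increasing $H$ and decreasing $\eta$.

For each $i$, apply Lemma 2.4 with $p=p_{H,\varepsilon}$, and put $z_i=(\bar x,\bar y)$. The left side of (1) is a convex $\Lambda$-Lipschitz function $f_i$. By exact penalization [5, Proposition 2.4.3], $z_i$ minimizes $f_i+\Lambda d_F$. Hence there is $z_i^*=(x_i^*,y_i^*)\in\partial_Ad_F(z_i)$ with $-\Lambda z_i^*\in\partial f_i(z_i)$. Since $\bar y\ne w$,
$$\Lambda\|y_i^*\|\ge1-\eta,\qquad \Lambda|\langle x_i^*,h\rangle|\le1\quad(h\in H).$$

The set $H$ eventually contains any given multiple of any given vector, so $x_i^*\to0$ weak-star. Also $z_i\to z_0$. By (RC) and the closedness of $\partial_Ad_F$, the bounded net $(y_i^*)$ has no nonzero weak-star cluster point. Thus $z_i^*\to0$ weak-star. Lemma 3.3, used with the error $1/(2\Lambda)$, now gives $1/\Lambda\le1/(2\Lambda)$, a contradiction. $\square$

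Recall that $F$ is *pseudo-Lipschitz with constant $k>0$* if, for some neighbourhood $W$ of $y_0$ and all $x,x'$ near $x_0$,
$$F(x)\cap W\subset F(x')+k\|x-x'\|B_Y.$$
For such mappings the essential modulus has a gap.

**Proposition 3.5.** *Let $F$ be pseudo-Lipschitz with constant $k$, and suppose that $\operatorname{reg}_eF<1/k$. Then there are a finite-dimensional subspace $L\subset X$ and $a,\delta>0$ such that*
$$y+tB_Y\subset F(x+taB_L)\qquad\text{for all }(x,y)\in G_\delta,\ t\in\,]0,\delta[.\tag{3}$$
*Moreover, (3) implies that $F$ is PCEL and $\operatorname{reg}_eF=0$.*

*Proof.* Choose $H$ and $\varepsilon$ such that $F$ is $p_{H,\varepsilon}$-open and $\kappa:=k\varepsilon<1$. Let $(x,y)\in\operatorname{Gr}F$ be near $z_0$, let $t$ be small, and let $\|w-y\|\le t$. Then $w\in F(x+th_0+t\varepsilon u)$ for some $h_0\in\operatorname{aco}H$ and $u\in B_X$. Put $x_1=x+th_0$. The pseudo-Lipschitz property gives $y_1\in F(x_1)$ with $\|w-y_1\|\le\kappa t$.

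Repeat the step from $(x_1,y_1)$ with $\kappa t$ in place of $t$, and continue. We obtain $(x_n,y_n)\in\operatorname{Gr}F$ with
$$x_n=x+t\sum_{j<n}\kappa^jh_j,\qquad h_j\in\operatorname{aco}H,\qquad\|w-y_n\|\le\kappa^nt.$$
These points stay within a fixed multiple of $t$ from $(x,y)$, so every step is legitimate. Since the graph is closed, $w\in F(x+t(1-\kappa)^{-1}\operatorname{aco}H)$. This proves (3) with $L=\operatorname{span}H$.

The last assertion holds because $aB_L$ is compact. $\square$

**Example 3.6.** *A mapping can be almost PCEL and satisfy (RC) without being PCEL.* Let $X=Y=\ell^2$, $f(y)=\|y\|y$, $F=f^{-1}$ and $z_0=0$. The mapping $f$ is $C^1$ with $f'(0)=0$, so $\operatorname{reg}_eF=0$ and Proposition 3.4 applies.

Suppose that $F$ is PCEL with compact set $Q$, and fix a small $y\ne0$. For $b\in B_Y$ and small $t>0$ there is $(h_t,k_t)\in Q$ with
$$f(y+t(b-k_t))=f(y)-th_t.$$
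Passing to a limit gives $f'(y)(b-k)=-h$ for some $(h,k)\in Q$. The operator $f'(y)=\|y\|I+y\otimes y/\|y\|$ is invertible. So $B_Y$ lies in the compact set $\{k-f'(y)^{-1}h:(h,k)\in Q\}$, which is impossible.

## 4. METRIC REGULARITY UNDER FLAT PERTURBATIONS

The main step is to turn a failure of $p$-openness into an obstruction governed by a seminorm $q$. On the image of a reflexive ball, $q$ is almost dominated by a single functional. No normal vector to the graph is needed.

**Lemma 4.1.** *Let $E$ be reflexive and $T:E\to X$ bounded and linear. Suppose that $F$ is metrically regular but not $p$-open. Let $\theta>1$ and $\eta\in\,]0,1]$. Then there are $e^*\in E^*$, a seminorm $q$ on $X$, and $c>0$ with the following properties.*

(i) *We have $q\le\theta p$ and, for all $e\in E$,*
$$|\langle e^*,e\rangle|\le\theta p(Te),\qquad q(Te)\le|\langle e^*,e\rangle|+\eta\|e\|.$$

(ii) *For each $\tau\in\,]0,c]$ there are $(a,b)\in G_\eta$ with $\|a-x_0\|\ge2c$ and a unit vector $v\in Y$ such that*
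$$b+(\tau+q(h))v\notin F(a+h)\qquad\text{whenever }\|h\|\le c.$$

*Proof.* Choose $\beta\in\,]0,\eta/4]$ so small that $\mu:=(1-\beta)\theta>1$ and $F$ is open at a linear rate at the points of $G_\beta$. Take $\bar x,\bar y,w$ from Lemma 2.4, applied with $\beta$. Put
$$\rho=\|\bar y-w\|\le\beta,\qquad N(y)=\|y-w\|+\beta\|y-\bar y\|.$$
Then $N(\bar y)=\rho$ and
$$N(y)+p(x-\bar x)\ge\rho\qquad\text{on }\operatorname{Gr}F.\tag{4}$$
If $y\ne w$, $v=(w-y)/\|w-y\|$ and $0\le s\le\|w-y\|$, then
$$N(y+sv)\le N(y)-(1-\beta)s.\tag{5}$$

*Step 1: the seminorm.* Define
$$\psi(u)=\inf\{N(y)+\mu p(u-x):(x,y)\in\operatorname{Gr}F\}.$$
This function is $\mu$-Lipschitz for $p$. By (5) and openness at $(\bar x,\bar y)$, the open set $\{\psi<\rho\}$ has $\bar x$ in its closure.

A Lipschitz function on a reflexive space has a Fréchet subgradient at a dense set of points [3]. Apply this to the functions $e\mapsto\psi(u+Te)$. We find points $u$ arbitrarily near $\bar x$ such that $\psi(u)<\rho$ and, for some $e^*\in E^*$,
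$$\psi(u+Te)\ge\psi(u)+(1-\beta)\langle e^*,e\rangle+o(\|e\|).\tag{6}$$
Fix such a $u$ so near $\bar x$ that the closed ball
$$V=\Big\{x:\ p(x-\bar x)\le\frac{\mu}{\mu-1}\,p(u-\bar x)\Big\}$$
has two properties:

- every $x\in V$ satisfies $p(x-\bar x)\le\rho/2$ and $\|x-\bar x\|\le\beta$;
- if $\bar x\ne x_0$, then $x_0\notin V$.

Set
$$q(h)=\inf_{e\in E}\big\{|\langle e^*,e\rangle|+\eta\|e\|+\theta p(h-Te)\big\}.$$
This is a seminorm satisfying the two bounds on $q$ in (i). The bound on $e^*$ follows from (6) and the Lipschitz property of $\psi$.

Only vectors with $\eta\|e\|\le\theta p(h)$ matter in the infimum. For small $h$ and all such $e$, (6) gives
$$\psi(u+h)\ge\psi(u+Te)-\mu p(h-Te)\ge\psi(u)-(1-\beta)\big(|\langle e^*,e\rangle|+\eta\|e\|+\theta p(h-Te)\big).$$
Therefore
$$\psi(u+h)\ge\psi(u)-(1-\beta)q(h)\qquad\text{for all small }h.\tag{7}$$

*Step 2: location of approximate minimizers.* Let $0<\sigma<\sigma_0:=(\rho-\psi(u))/2$, and let $(a,b)\in\operatorname{Gr}F$ satisfy
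$$N(b)+\mu p(u-a)\le\psi(u)+\sigma.\tag{8}$$
The right side is less than $\rho-\sigma_0$. By (4),
$$\sigma_0+\mu p(u-a)\le p(a-\bar x).$$
This gives both $p(a-\bar x)\ge\sigma_0$ and $a\in V$. Whether or not $\bar x=x_0$, it follows that $\|a-x_0\|\ge c_0$ for some $c_0>0$ independent of $\sigma$ and $(a,b)$.

By (4) again,
$$\rho/2\le N(b)\le(1+\beta)\|b-w\|+\beta\rho,$$
so $\|b-w\|\ge\rho/5$. Also $\|b-w\|\le N(b)<\rho$, so $\|b-\bar y\|\le2\beta$. Hence $(a,b)\in G_{4\beta}\subset G_\eta$.

*Step 3: the obstruction.* Choose $c\in\,]0,c_0/2]$ such that (7) holds and $c+q(h)\le\rho/5$ for $\|h\|\le c$. Given $\tau\in\,]0,c]$, take $(a,b)$ as in (8) with $\sigma<\min\{\sigma_0,(1-\beta)\tau\}$. Put $v=(w-b)/\|w-b\|$.

Suppose that $y=b+(\tau+q(h))v$ belongs to $F(a+h)$ for some $\|h\|\le c$. By (5) and (8),
$$\psi(u+h)\le N(y)+\mu p(u-a)\le\psi(u)+\sigma-(1-\beta)(\tau+q(h)).$$
This contradicts (7). $\square$

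From now on, $\omega:\,]0,\infty[\,\to\,]0,\infty[$ is an arbitrary nondecreasing function, for instance $e^{-1/t}$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 4.2.** *Let $F:X\rightrightarrows Y$ have closed graph, and put $m=\operatorname{reg}_eF$.*

(i) *If $g$ is flat at $x_0$ and $\operatorname{lip}g(x_0)<1/m$, then $F+g$ is metrically regular at $z_0$.*

(ii) *If $X$ is WCG and $m>0$, there is a mapping $g$, flat at $x_0$, such that $F+g$ is not metrically regular at $z_0$, $\operatorname{lip}g(x_0)=1/m$, and*
$$\|g(x)\|\le\omega(\|x-x_0\|)\qquad\text{for all }x\ne x_0.\tag{9}$$

*Proof.* (i) Choose $k>\operatorname{lip}g(x_0)$, $\varepsilon>0$ and a finite $H$ such that $k\varepsilon<1$ and $F$ is $p$-open for $p=p_{H,\varepsilon}$. If $t=p(x'-x)$, then $x'=x+th+t\varepsilon u$ with $h\in\operatorname{aco}H$ and $u\in B_X$. As $x,x'\to x_0$, flatness gives
$$\|g(x')-g(x)\|\le\|g(x+th)-g(x)\|+k\varepsilon t\le(o(1)+k\varepsilon)\,p(x'-x).$$
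Theorem 2.1 applies.

(ii) If $m=\infty$, take $g=0$. Otherwise $F$ is metrically regular. Fix a reflexive $E$, an operator $T:E\to X$ with dense range, and positive numbers $\varepsilon_n<m$ increasing to $m$.

*Choice of the seminorms.* Start with $S_1=\{0\}$ and $\eta_1=1$. Suppose that a finite set $S_n\subset B_E$ and $\eta_n>0$ are given. The mapping $F$ is not $p_n$-open for $p_n=p_{nT(S_n),\varepsilon_n}$. Lemma 4.1, with $\theta=1+1/n$ and $\eta=\eta_n$, gives $e_n^*$, $q_n$ and $c_n$. Necessarily $2c_n\le\eta_n$. Put $\eta_{n+1}=c_n/2$, and choose a finite set $S_{n+1}\supset S_n$ that norms $e_1^*,\dots,e_n^*$.

With $M=2/\varepsilon_1$ we have
$$q_n\le\frac{1+1/n}{\varepsilon_n}\|\cdot\|\le M\|\cdot\|,\qquad\|e_n^*\|\le M\|T\|,\qquad\sup_{S_n}|e_n^*|\le\frac2n.\tag{10}$$
By Lemma 2.5, $e_n^*\to0$ weakly. Since $\eta_n\to0$, Lemma 4.1(i) gives $q_n(Te)\to0$ for every $e\in E$. By density and (10),
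$$q_n(h)\to0\qquad\text{for every }h\in X.\tag{11}$$

*Construction of $g$.* Put
$$r_n=\min\{c_n,\omega(c_n)\},\qquad s_n=\frac{r_n}{nM+1},\qquad\tau_n=\frac{s_n}{n}.$$
Let $(a_n,b_n)$ and $v_n$ be given by Lemma 4.1(ii) for $\tau=\tau_n$. The open ball $U_n$ with centre $a_n$ and radius $r_n$ lies in
$$\{x:\ c_n<\|x-x_0\|<3\eta_n/2\}.$$
These balls are therefore pairwise disjoint. Define
$$\xi_n(x)=\min\Big\{q_n(x-a_n),\ \tfrac1n\big(r_n-\|x-a_n\|\big)^+\Big\},\qquad g=-\sum_n\xi_nv_n.$$
The function $\xi_n$ vanishes outside $U_n$ and is at most $\omega(c_n)$. Thus $g(x_0)=0$ and (9) holds.

*Flatness.* Let $\tilde q_n=\max\{q_n,\|\cdot\|/n\}$. Then $|\xi_n(x)-\xi_n(x')|\le\tilde q_n(x-x')$. If $x$ and $x'$ lie in two different balls, split the segment $[x,x']$ at a point lying in neither. In all cases we obtain
$$\|g(x)-g(x')\|\le\sup_n\tilde q_n(x-x').$$
For $x,x'\in x_0+c_NB_X$, the supremum may be restricted to $n>N$. By (10) and (11), $g$ is Lipschitz and flat at $x_0$, with $\operatorname{lip}g(x_0)\le1/m$.

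*Loss of regularity.* For $\|h\|\le s_n$ we have $(r_n-\|h\|)/n\ge Ms_n\ge q_n(h)$, and so $g(a_n+h)=-q_n(h)v_n$. In particular $b_n\in(F+g)(a_n)$. By Lemma 4.1(ii), the point $y_n=b_n+\tau_nv_n$ does not belong to $(F+g)(a_n+h)$ for any such $h$. Hence
$$d\big(a_n,(F+g)^{-1}(y_n)\big)\ge s_n=n\tau_n,\qquad d\big(y_n,(F+g)(a_n)\big)\le\tau_n.$$
Since $(a_n,y_n)\to z_0$, the mapping $F+g$ is not metrically regular. Part (i) now forces $\operatorname{lip}g(x_0)=1/m$. $\square$

We can now state the converse of the Jourani–Thibault theorem.

**Theorem 4.3.** *Let $X$ be WCG, let $Y$ be any Banach space, and let $F:X\rightrightarrows Y$ have closed graph. The following are equivalent.*

(a) *$F+g$ is metrically regular at $z_0$ for every $g$ flat at $x_0$.*

(b) *The same holds for every flat $g$ satisfying (9).*

(c) *$F$ is almost PCEL at $z_0$ and satisfies (RC).*

(d) *$\operatorname{reg}_eF=0$.*

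*If $F$ is pseudo-Lipschitz at $z_0$ with constant $k$, they are also equivalent to each of the following.*

(e) *$F$ is PCEL at $z_0$ and satisfies (RC).*

(f) *$F$ is open at a linear rate along a finite-dimensional subspace, in the sense of (3).*

*In that case, if they fail, regularity is destroyed by a flat $g$ satisfying (9) and $\operatorname{lip}g(x_0)\le k$.*

*Proof.* Theorem 4.2 gives (d)$\Rightarrow$(a) and (b)$\Rightarrow$(d), and (a)$\Rightarrow$(b) is trivial. Proposition 3.4 gives (c)$\Leftrightarrow$(d).

In the pseudo-Lipschitz case, Proposition 3.5 gives (d)$\Rightarrow$(f). Together with Proposition 3.4 it gives (f)$\Rightarrow$(e), and (e)$\Rightarrow$(c) is clear. If (d) fails, then $\operatorname{reg}_eF\ge1/k$ by Proposition 3.5, and Theorem 4.2(ii) yields the last assertion. $\square$

The first consequence limits every extension of the criterion (RC) to a class that is stable under flat perturbations. The class of mappings $-g+D$ in [15, Proposition 3.3] is an example of such a class.

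**Corollary 4.4.** *Let $X$ be WCG, and let $\mathcal C$ be a class of mappings $X\rightrightarrows Y$ with closed graphs containing $z_0$. Suppose that $\mathcal C$ is stable under addition of flat mappings, and that (RC) implies metric regularity within $\mathcal C$. Then each member of $\mathcal C$ satisfying (RC) is almost PCEL, and is PCEL if it is pseudo-Lipschitz.*

*Proof.* If $F\in\mathcal C$ satisfies (RC), so does $F+g$ for every flat $g$, by Proposition 2.3. Hence Theorem 4.3(a) holds. $\square$

The second consequence characterizes the sets of Borwein and Strojwas.

**Corollary 4.5.** *Let $D$ be a closed subset of a WCG space $Y$, and let $y_0\in D$. Then $D$ is compactly epi-Lipschitz at $y_0$ if and only if $x\mapsto-x-g(x)+D$ is metrically regular at $(y_0,0)$ for every $g:Y\to Y$ flat at $y_0$.*

*Proof.* The mapping $F(x)=-x+D$ is pseudo-Lipschitz. The function $d_F$ is invariant under translations by $(h,-h)$. So its approximate subgradients have equal components, and (RC) holds.

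If $D$ is compactly epi-Lipschitz, then $F$ is PCEL by [15, Proposition 3.3], and (e)$\Rightarrow$(a) applies. Conversely, (a) gives (3). At the points $(x,0)$ with $x\in D$ near $y_0$, (3) reads $x+tB_Y\subset D-taB_L$. $\square$

**Example 4.6.** *The assumption on $X$ cannot be deleted from Theorem 4.3, even for Lipschitz functions.* Let $\varphi:\mathbb R\to\mathbb R$ be the Lipschitz function with $\varphi(0)=0$ whose derivative is $0$ on the intervals
$$]2^{-n}-4^{-n-1},\ 2^{-n}+4^{-n-1}[,\qquad n\ge1,$$
and is $1$ almost everywhere else. Then $\varphi'(0)=1$. Let $\Gamma$ be uncountable, and put
$$X=\ell^1(\Gamma),\qquad f(x)=\sum_{\gamma\in\Gamma}\varphi(x_\gamma),\qquad z_0=0.$$
The function $f$ is $1$-Lipschitz. It is PCEL because its range space is $\mathbb R$.

Given a finite $H\subset X$, choose a finite $\Gamma_0\subset\Gamma$ with $\sum_{\gamma\notin\Gamma_0}|h_\gamma|\le1/4$ for all $h\in H$. At $x=2^{-n}\mathbf 1_{\Gamma_0}$, for small $t>0$,
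$$|f(x+th+tu/2)-f(x)|\le3t/4\qquad(h\in\operatorname{aco}H,\ u\in B_X).$$
Thus $\operatorname{reg}_ef\ge1/2$, and (RC) fails by Proposition 3.4.

Now let $g$ be flat at $0$. For each unit coordinate vector $e_\gamma$ there is $\delta_\gamma>0$ such that $|g(x+te_\gamma)-g(x)|\le|t|/4$ for $\|x\|,|t|\le\delta_\gamma$. For some $\delta>0$, uncountably many $\gamma$ have $\delta_\gamma\ge\delta$. Given $\|x\|\le\delta$, we can therefore pick such a $\gamma$ with $x_\gamma=0$. Then
$$t^{-1}\big[(f+g)(x+te_\gamma)-(f+g)(x)\big]\ge1/2\qquad\text{for small }t\ne0.$$
This excludes (1) for $f+g$ when $p=\|\cdot\|/4$ and $\eta<\min\{\delta,1/2\}$. By Lemma 2.4, $f+g$ is metrically regular. So (a) holds although (c) fails.

## 5. APPLICATION TO OPTIMIZATION PROBLEMS

Let $D\subset Y$ be closed and convex, let $y_0\in D$, and consider
$$\text{minimize } f(x)\quad\text{subject to } g(x)\in D.\tag{P}$$
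Here $X$ is any Banach space, $f:X\to\mathbb R$ is locally Lipschitz, and $x_0$ is a local solution with $g(x_0)=y_0$. The mapping $g$ is assumed strongly compactly Lipschitzian at $x_0$ in the sense of [15, Definition 2.1]. This holds in particular if
$$t^{-1}(g(x+th)-g(x))\in R(h)\qquad\text{for all }x,h\in X,\ t>0,\tag{12}$$
where $R$ is upper semicontinuous with compact values and $R(0)=\{0\}$.

If $D$ is compactly epi-Lipschitz at $y_0$, then [15, Corollary 5.6] provides $\lambda\ge0$ and a normal $y^*$ to $D$ at $y_0$ such that
$$(\lambda,y^*)\ne(0,0),\qquad0\in\lambda\,\partial_Af(x_0)+\partial_A(y^*\circ g)(x_0).\tag{FJ}$$

To prove the converse we use the following property:

$(*)$ there is a weak-star null sequence of unit vectors $y_n^*\in Y^*$ with $\sup_{y\in D}\langle y_n^*,y-y_0\rangle\to0$.

The next lemma is close to results of [2, 10]. We include its short proof.

**Lemma 5.1.** *If $Y$ is WCG and the closed convex set $D$ is not compactly epi-Lipschitz at $y_0$, then $(*)$ holds.*

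*Proof.* Assume $y_0=0$. Suppose that $2\gamma B_Y\subset D+K$ for some compact $K$ and some $\gamma\in\,]0,1]$. For $y\in D\cap\gamma B_Y$, $b\in\gamma B_Y$ and $t\in\,]0,1[$, convexity gives
$$y+tb=(1-t)y+t(y+b)\in D+tK,$$
contrary to the hypothesis. So $D+K$ is never a neighbourhood of $0$.

Take $T:E\to Y$ with $E$ reflexive and dense range. Given a nonempty finite $S_n\subset B_E$, separate a point of $n^{-1}B_Y$ from the closed convex set $D+\operatorname{aco}T(S_n)$. This gives a unit functional $y_n^*$ with
$$\sup_Dy_n^*+\sup_{S_n}|T^*y_n^*|\le1/n.$$
Both terms are nonnegative. Choose the sets $S_n$ inductively as in Lemma 2.5. Then $T^*y_n^*\to0$ weakly, and so $y_n^*\to0$ weak-star. $\square$

**Theorem 5.2.** *Let $X$ and $Y$ be any Banach spaces, let $D$ satisfy $(*)$, and let $A:X\to Y$ be bounded and linear. There is a mapping $g_0$, flat at $0$, such that $g=y_0+A+g_0$ is strongly compactly Lipschitzian at $0$, and $0$ is an isolated point of $g^{-1}(D)$.*

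*Proof.* We may assume that $y_0=0$ and $\|A\|\le1$. Put $t_n=e^{-n^2}$. After passing to a subsequence of $(y_n^*)$, we can find $v_n\in4B_Y$ with $\langle y_n^*,v_n\rangle=1$ and, for $n\ge2$,
$$\langle y_{n-1}^*,v_n\rangle=0,\qquad|\langle y_n^*,v_{n-1}\rangle|\le\frac1{4n},\qquad\sup_Dy_n^*<\frac{t_{n+1}}{2n}.\tag{13}$$
Indeed, given $y_{n-1}^*$, choose $w\in2B_Y$ with $\langle y_{n-1}^*,w\rangle=1$. The projection $Py=y-\langle y_{n-1}^*,y\rangle w$ onto $\ker y_{n-1}^*$ has norm at most $3$. Every sufficiently late term $y^*$ of the original sequence satisfies $\|y^*\circ P\|>3/4$ and the two inequalities in (13). Take such a term as $y_n^*$, and take $v_n$ in $\frac43P(B_Y)$.

Let $\theta_n$ be the continuous function equal to $1$ on $[t_{n+1},t_n]$, equal to $0$ outside $]t_{n+2},t_{n-1}[$, and affine in $\log t$ on the two remaining intervals. Then $|\theta_n'(t)|\le1/(nt)$ almost everywhere, and at most three of the $\theta_n$ are nonzero at any point. Define
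$$\xi_n(x)=\theta_n(\|x\|)\Big(\frac{\|x\|}{n}-\langle y_n^*,Ax\rangle\Big),\qquad g_0=\sum_{n\ge1}\xi_nv_n.$$
Note that $|\xi_n(x)|\le2\|x\|$.

If $n\ge2$ and $t_{n+1}\le\|x\|\le t_n$, only the indices $n-1,n,n+1$ contribute to $g_0(x)$. By (13),
$$\langle y_n^*,g(x)\rangle=\frac{\|x\|}{n}+\xi_{n-1}(x)\langle y_n^*,v_{n-1}\rangle\ge\frac{\|x\|}{2n}>\sup_Dy_n^*.$$
Hence $g(x)\notin D$ for $0<\|x\|\le t_2$.

It remains to examine the difference quotients. The Lipschitz function $s\mapsto\xi_n(x+sh)$ has derivative bounded in absolute value by
$$q_n(h):=\frac{3\|h\|}{n}+|\langle y_n^*,Ah\rangle|.$$
This derivative vanishes almost everywhere on the set where $\theta_n(\|x+sh\|)=0$. The seminorms $q_n$ satisfy $q_n\le4\|\cdot\|$ and tend to $0$ pointwise.

Let $m_n$ be the proportion of $s\in[0,t]$ for which $\theta_n(\|x+sh\|)\ne0$. Then
$$t^{-1}(g_0(x+th)-g_0(x))=\sum_n\alpha_nv_n,\qquad|\alpha_n|\le m_nq_n(h),\qquad\sum_nm_n\le3.$$
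So $g_0$ is Lipschitz. It is flat at $0$, because only large indices occur when the segment is near $0$. Finally, (12) holds with
$$R(h)=Ah+3\,\overline{\operatorname{aco}}\,\{q_n(h)v_n:n\ge1\}.$$
This set is compact since $q_n(h)v_n\to0$. It is Lipschitz in $h$ for the Hausdorff distance, and $R(0)=\{0\}$. $\square$

**Corollary 5.3.** *Let $D$ be a closed convex subset of a WCG space $Y$, and let $y_0\in D$. Then (FJ) holds for every problem (P) if and only if $D$ is compactly epi-Lipschitz at $y_0$. Otherwise (FJ) fails for a problem in which $f$ is linear and $g$ has a surjective strict Hadamard derivative at the solution.*

*Proof.* Sufficiency is [15, Corollary 5.6]. For necessity, apply Lemma 5.1 and Theorem 5.2 with $X=Y\times\mathbb R$ and $A(y,s)=y$. Put $f(y,s)=s$. The origin is an isolated feasible point, hence a local solution. By flatness, $\partial_A(y^*\circ g)(0)=\{(y^*,0)\}$. The inclusion in (FJ) therefore reads $(y^*,\lambda)=(0,0)$, which is excluded. $\square$

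**Remark.** The Josefson–Nissenzweig theorem [7, Chapter XII] provides a weak-star null sequence of unit functionals on every infinite-dimensional Banach space $Y$. Thus $D=\{0\}$ satisfies $(*)$ in every such space. For equality constraints, the counterexample of Corollary 5.3 therefore exists in every infinite-dimensional $Y$, WCG or not.
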